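\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\nloc}{n_{\mathrm{loc}}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Localization without truncation: the number of forward model runs needed to sample local posterior distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Localization simplifies a Bayesian inverse problem by discarding weak long-range interactions, and in doing so it changes the posterior. We ask how many runs of the forward model are needed to sample the \emph{original} posterior in total variation. The $n$ unknowns lie on a $d$-dimensional grid, the prior is a whitened Gaussian, and the model is a black box that is evaluated exactly and has no adjoint.

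For linear--Gaussian problems with a bounded observation matrix and data drawn from the model, we define a localized effective dimension $\nloc$ and give a sampler that needs $1+\nloc$ runs, up to polylogarithmic factors. The bound is optimal in the worst case, up to these factors, and it covers both low-rank and banded problems.

For nonlinear problems we assume that the first two derivatives of the model, summed beyond distance $l$, decay like $l^{-\beta}$, that the misfit functions have two bounded derivatives, and that the posterior satisfies a dimension-independent log-Sobolev inequality. Polylogarithmically many runs then suffice if $\beta>d/2$. If $\beta\le d/2$, the optimal number of runs, in the worst case over models and data, is $n^{1-2\beta/d+o(1)}$. In contrast, for every $\beta$, computing the posterior mean to constant Euclidean accuracy takes polynomially many runs in the worst case.
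\end{abstract}

\section{Introduction}
Let the unknown $x$ and the data $y$ of an inverse problem be indexed by the grid $\Lambda=\{0,\dots,N-1\}^d$, where $N=2^J\ge2$, and put $n=N^d$. We use variables in which the Gaussian prior is $\Nor(0,I)$. With a forward model $h:\R^\Lambda\to\R^\Lambda$ and independent observation errors, the posterior density is
\begin{equation}\label{eq:post}
\pi(x)\propto\exp\Big(-\frac12\|x\|^2-\sum_{j\in\Lambda}\rho_j\big(h_j(x)\big)\Big).
\end{equation}
The misfit functions $\rho_j$ contain the data. Standard Gaussian noise gives $\rho_j(t)=(t-y_j)^2/2$, and an unobserved site has $h_j=0$. We are interested in problems where
\begin{enumerate}[(i)]
\item $n$ is large, and the effective dimension may be of order $n$;
\item every observation may depend on every unknown, but distant dependence is weak;
\item the only access to $h$ is a \emph{forward run}, which returns the vector $h(x)$ at a chosen point $x$.
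\end{enumerate}

Ensemble methods in weather prediction operate under such conditions with far fewer model runs than unknowns, and they owe this to localization. Morzfeld, Tong and Marzouk \cite{MTM} carried the idea over to Markov chain Monte Carlo (MCMC). They truncate the long-range interactions and apply a Gibbs sampler to the truncated problem. For linear problems they bound the resulting change in the posterior moments and prove a dimension-independent convergence rate. They also propose that two kinds of high-dimensional problems are tractable: those with a small effective dimension and those with local structure.

Truncation makes a small error at every site, and these errors accumulate. At a fixed radius, the truncated and the original posterior can become mutually singular as $n\to\infty$. If interactions decay algebraically, the radius needed to prevent this can be a power of $n$. Without truncation, a Gibbs sweep that calls the model once per update takes order $n$ forward runs. This leaves three questions.
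\begin{enumerate}[(a)]
\item Is there one quantity that accounts for both tractable classes (Section~\ref{sec:loc})?
\item Can the untruncated posterior of a linear or nonlinear problem be sampled with a number of forward runs that barely grows with $n$ (Section~\ref{sec:mcmc})?
\item How much locality does this require (Sections~\ref{sec:opt} and~\ref{sec:ex})?
\end{enumerate}
We answer (a) for linear--Gaussian problems. We answer (b) and (c) for these problems, and for nonlinear problems that satisfy derivative bounds and a log-Sobolev inequality. The samplers do not attempt to learn the long-range part of the model. They make a large number of random binary decisions, and measure the model only accurately enough to get every decision right.

Section~\ref{sec:disc} discusses the assumptions and earlier work, and Section~\ref{sec:sum} concludes. The upper bounds are proved in the appendices.

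\section{Measuring the locality of an inverse problem}\label{sec:loc}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $|i-j|$ for the $\ell^\infty$ distance between sites. A \emph{cube} of level $\ell\in\{0,\dots,J\}$ and side $r=2^\ell$ is a set $rq+\{0,\dots,r-1\}^d\subset\Lambda$, and $q\in\mathbb Z^d$ is its index. There are at most $2n$ cubes. For a cube $Q$, let $Q^1$ and $Q^2$ be the unions of the cubes of the same side whose indices are within distance $1$ and $2$ of the index of $Q$. Two cubes $P,S$ of the same side are \emph{separated}, written $P\not\sim S$, if $S\not\subset P^1$. Vectors indexed by a subset of $\Lambda$ are extended by zero.

\subsection{The localized effective dimension of a linear problem}
We call a problem \emph{linear--Gaussian} if $y=Hx+v$ with $x,v\sim\Nor(0,I)$ independent. One of the effective dimensions used in \cite{Agapiou,MTM} is then $\neff=\mathrm{tr}(H^TH)=\|H\|_F^2$. Let $H_{P,S}$ be the block of $H$ with rows in $P$ and columns in $S$. We define the \emph{localized effective dimension} by
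\[
\nloc=\max_{P\not\sim S}\|H_{P,S}\|_F^2 ,
\]
with $\nloc=0$ if there is no separated pair. It is the largest effective dimension of a subproblem in which the observations in one cube inform the unknowns in a separated cube. The following bounds are immediate.
\begin{itemize}
\item $\nloc\le\neff$.
\item If $H_{ji}=0$ for $|i-j|>l$, then $\nloc\le\|H\|^2l^d$.
\item If $|H_{ji}|\le(1+|i-j|)^{-\alpha}$, then $\nloc\le\max\{1,n^{2-2\alpha/d}\}$.
\end{itemize}
Moreover $\sqrt{\nloc}$ is a seminorm in $H$. Hence $\nloc$ is also small for the sum of a banded and a low-rank matrix of bounded norms, which in general belongs to neither class of \cite{MTM}.

\subsection{Local nonlinear problems}
For $h\in C^2$, put $a_{ji}=\sup_x|\partial_ih_j(x)|$ and $a_{jik}=\sup_x|\partial_i\partial_kh_j(x)|$. For each integer $l\ge0$ define the matrices
\[
[A_l]_{ji}=a_{ji}\one_{|i-j|\ge l},\qquad [B_l]_{ji}=\sum_{k:\,|k-j|\ge l}a_{jik},
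\]
and let $\delta(l)$ be the largest row or column sum of $A_l$ and $B_l$. By Schur's test, both matrices have norm at most $\delta(l)$. For a linear model, $\delta(l)$ is the error $\delta_H$ that \cite{MTM} assigns to deleting the entries of $H$ at distance $l$ or more, and
\begin{equation}\label{eq:nlocdelta}
\|H\|\le\delta(0),\qquad \nloc\le\max_{r\ge1} r^d\delta(r)^2 .
\end{equation}
For $K\ge1$ and $\beta>0$, we call the problem \emph{$(K,\beta)$-local} if each $\rho_j$ is $C^2$ and
\[
\delta(l)\le K(1+l)^{-\beta}\quad\text{for all }l\ge0,\qquad
|\rho_j'|,\,|\rho_j''|\le K\quad\text{on the range of }h_j .
\]

\section{MCMC with few forward runs}\label{sec:mcmc}
An algorithm knows the grid, the misfit functions, and the constants in the hypotheses. It may be randomized and adaptive, and it computes with exact real numbers. Bounds on the number of forward runs hold on every execution. We write $\widehat\pi$ for the law of the output, given the data.

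\subsection{Linear problems}
\begin{thm}\label{thm:lin}
Let $K,D\ge1$ and $0<\eps\le1/2$. There is an algorithm that makes at most
\[
C\,D\log^{12}(n/\eps)
\]
forward runs and satisfies $\E_y\,\TV(\widehat\pi,\pi)\le\eps$ for every linear--Gaussian problem with $\|H\|\le K$ and $\nloc\le D$. The constant $C$ depends only on $d$ and $K$.
\end{thm}

A Langevin step requires the adjoint product $H^Tw$, where $w$ is the current residual. But the step adds Gaussian noise to this product, and the sum is much cheaper to sample than the product is to compute. We split $H^Tw$ into one piece per cube, and sample each piece, with its share of the noise, by rejection. Each accept/reject decision depends on a single number that a forward run can measure.

To save runs, we measure many cubes at once. The measurements then contaminate one another through the long-range entries of $H$. Most decisions tolerate this. The remaining ones form a sparse set, and measuring only those produces less contamination. Lemma~\ref{lem:coins} shows that the contamination can be halved whenever the undecided set is halved, so that all decisions are settled in logarithmically many stages.

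\subsection{Nonlinear problems}
We say that $\pi$ has log-Sobolev constant at most $\Gamma$ if
$\KL(\mu\|\pi)\le\frac\Gamma2\int\|\nabla\log\frac{d\mu}{d\pi}\|^2d\mu$ for all probability measures $\mu$. This does not require log-concavity.

\begin{thm}\label{thm:nonlin}
Let $K,\Gamma\ge1$, $\beta>0$, $0<\theta\le1$ and $0<\eps\le1/2$, and put $D=K^4\max\{1,N^{d-2\beta+2\theta}\}$. There is an algorithm that makes at most
\[
C\,\Gamma D\log^{C}(nK\Gamma/\eps)
\]
forward runs and satisfies $\TV(\widehat\pi,\pi)\le\eps$ for every $(K,\beta)$-local problem whose posterior has log-Sobolev constant at most $\Gamma$. The constant $C$ depends only on $d$ and $\theta$.
\end{thm}

If $\beta>d/2$, the choice $\theta=\min\{1,\beta-d/2\}$ gives $D=K^4$, and the number of runs is polylogarithmic in $n$ and $1/\eps$. If $\beta\le d/2$, letting $\theta\to0$ gives $n^{1-2\beta/d+o(1)}$ runs for fixed $K,\Gamma,\eps$. The algorithm starts from a prior sample, and the data need not be typical.

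The linear construction does not carry over, because the Langevin step is biased and the sensitivities depend on the state. We use the proximal sampler \cite{LST,CCSW}, which is a two-block Gibbs sampler, and draw from its nontrivial conditional by a velocity process. Every cube has a Poisson clock. When it rings, the velocity in that cube is redrawn, with a sign chosen according to the force acting at that length scale. The forces of all scales add up to the full gradient, so no interaction is discarded. The main step of the proof is that chains of dependent clock rings have polylogarithmic length. This one fact shows both that the process mixes and that it can be simulated in few batches.

\subsection{Optimality}\label{sec:opt}
\begin{thm}\label{thm:low}
There is $c>0$, depending only on $d$, such that the following hold for $n\ge8$, $\beta>0$, and any algorithm that makes at most $k$ forward runs.
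\begin{enumerate}[(a)]
\item Let $1\le D\le n$. If $\E_y\TV(\widehat\pi,\pi)\le1/2$ for all linear--Gaussian problems with $\|H\|\le1$ and $\nloc\le D$, then $k+1\ge cD$.
\item If $\TV(\widehat\pi,\pi)\le1/2$ for all $(1,\beta)$-local problems with linear $h$ and log-Sobolev constant at most $1$, then $k+1\ge c\,n^{1-2\beta/d}/\log n$.
\item If the algorithm estimates the posterior mean $m$ by $\widehat m$, and $\E\|\widehat m-m\|^2\le1$ for all linear--Gaussian problems with $\delta(l)\le(1+l)^{-\beta}$, then $k+1\ge c\,n^{d/(2\beta+d)}$.
\end{enumerate}
\end{thm}

By (a), Theorem~\ref{thm:lin} is optimal over its class up to logarithmic factors. By (b), the threshold $\beta=d/2$ and the exponent $1-2\beta/d$ in Theorem~\ref{thm:nonlin} are sharp.

Part (c) separates sampling from optimization. For $\beta\ge d/2$, the problems in (c) have $\nloc\le1$ by \eqref{eq:nlocdelta}, so a sample costs $O(\log^{12}(n/\eps))$ runs. The Kalman update for the same problems costs a power of $n$. The accuracy in (c) is the natural one for this comparison, since shifting one of these posteriors by a vector of large norm makes it nearly singular to the original.

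\section{Discussion of assumptions and earlier work}\label{sec:disc}
\subsection{Scope of the assumptions}
For a prior $\Nor(m_0,\Sigma)$, the theorems apply to the model $u\mapsto h(m_0+\Sigma^{1/2}u)$. Suppose that $\Sigma$ or $\Sigma^{-1}$ has bounded bandwidth and that the spectrum lies in a fixed compact subset of $(0,\infty)$. Then the entries of $\Sigma^{1/2}$ decay exponentially, by polynomial approximation \cite{BG}, and whitening preserves $(K,\beta)$-locality with a larger $K$.

The bounds on $\rho_j$ hold for logistic and Student noise with arbitrary data. For Gaussian noise, uniformly bounded $h_j$ and data drawn from the model, they hold with high probability with $K=O(\sqrt{\log n})$. Gaussian noise with an unbounded nonlinear model is not covered.

The log-Sobolev inequality is an assumption, and it does not follow from locality. By the Bakry--\'Emery criterion it holds with $\Gamma=1/(1-a)$ if the Hessian of the total misfit is at least $-aI$ with $0\le a<1$. Criteria for weakly coupled distributions that are not log-concave are given in \cite{OR}.

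\subsection{Connections with other methods}
Function space MCMC \cite{Cotter} is designed for grid refinement with a bounded effective dimension. For growing domains, \cite{TMM} extends the convergence theory of \cite{MTM} to blockwise log-concave targets with an exactly sparse conditional structure, using gradients. Liu and Tong \cite{LT} reduce the cost of a sweep by solving a short-range differential equation on subdomains. This requires access to the solver and leaves an error controlled by the subdomain radius. Cui, Liu and Tong \cite{CLT} bound localization errors of low-dimensional marginals independently of $n$. Our bounds concern the joint distribution, allow algebraic decay, and treat the solver as a black box.

If gradients are available, $n^{o(1)}$ queries suffice for well-conditioned log-concave targets without any locality \cite{OAI}, and \cite{Guo} extends this beyond log-concavity. In an inverse problem a gradient is an adjoint run, and Theorem~\ref{thm:low}(a) shows that no such result holds for forward runs alone. The general high-accuracy bound of \cite{CCDR} for function value queries is linear in $n$.

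There is a large literature on recovering banded and hierarchical matrices from matrix--vector products \cite{CPR,LLY,Amsel}, and on lower bounds when the transpose is unavailable \cite{DEM,HHT}. The idea of probing many distant cubes at once comes from that literature. Theorem~\ref{thm:low}(c) shows that any reconstruction of $H$ good enough to give the posterior mean is too expensive for our purpose. Other borrowed devices are credited where they are used.

\section{Examples that give the lower bounds}\label{sec:ex}
The examples rest on a standard consequence of rotation invariance; compare the hidden Haar argument in \cite{DEM}. Write $\cos(a,b)=\ip ab/(\|a\|\|b\|)$, with value $0$ if $a=0$.

\begin{lem}\label{lem:haar}
Let $O$ be a Haar distributed orthogonal $p\times p$ matrix and let $w\ne0$ be independent of $O$. If $X$ is computed from $w$ and $k$ adaptive products with $O$, then $\E\cos^2(X,O^Tw)\le(k+1)/p$.
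\end{lem}
\begin{proof}
Assume $k<p$, and condition on $w$ and on the algorithm's randomness. Treat $X$ as one more query and orthonormalize, so that $X$ lies in the span of adaptively chosen orthonormal vectors $q_1,\dots,q_{k+1}$. Given the earlier answers, $Oq_i$ is uniform on the unit sphere orthogonal to them. Each $Oq_i$ is therefore marginally uniform, and $\E\sum_i\ip{q_i}{O^Tw}^2=(k+1)\|w\|^2/p$.
\end{proof}

\subsection{Example 1: weak global coupling}
Let $H=\sigma O$, with $O$ Haar and $\sigma^2=D/n$. Then $\|H\|\le1$ and $\nloc\le\neff=D$, and $y\sim\Nor(0,(1+\sigma^2)I)$ is independent of $O$. We may assume that $D$ exceeds a large constant, since otherwise Theorem~\ref{thm:low}(a) is trivial.

If $X$ is a posterior draw, then $(X,O,y)$ has the same law as $(x,O,y)$. We have $\ip{x}{O^Ty}=\sigma\|x\|^2+\ip{Ox}{v}$. With probability at least $0.9$,
\[
0.9\sqrt n\le\|x\|\le1.1\sqrt n,\qquad\|y\|\le2\sqrt n,\qquad\ip{Ox}v\ge-0.2\,\sigma n,
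\]
and then $\cos(x,O^Ty)\ge\sigma/4$. The output of the algorithm therefore satisfies this inequality with probability at least $0.4$. Lemma~\ref{lem:haar} gives $k+1\ge D/40$, which proves (a).

\subsection{Example 2: a coherent residual}
Let $u=O^Te_1$, which is a uniform unit vector. There is an absolute constant $C_1\ge2$ such that $\|u\|_\infty\le C_1\sqrt{\log n/n}$ with probability at least $0.9$. Put
\[
\sigma=\frac{N^{-\beta}}{C_1\sqrt{\log n}}\le\frac12,\qquad h_j(x)=\frac{\sigma}{\sqrt n}\ip ux,\qquad\rho_j(t)=\log\cosh(t-1).
\]
On that event the absolute row and column sums of the Jacobian are at most $N^{-\beta}$, so the problem is $(1,\beta)$-local. The misfit is convex, so $\Gamma=1$. A forward run can be computed from one product with $O$. We may again assume that $\sigma^2n$ is large.

Under the posterior, the component of $x$ orthogonal to $u$ is standard normal. The component $t=\ip ux$ is $1$-strongly log-concave, and its mode solves $t_*=\sigma\sqrt n\tanh(1-\sigma t_*/\sqrt n)$. Thus $t_*\le\sigma\sqrt n$, and substituting this gives $t_*\ge\sigma\sqrt n\tanh(3/4)\ge0.6\,\sigma\sqrt n$. Strong log-concavity gives $\E(t-t_*)^2\le1$. A posterior draw therefore has $\cos(x,u)\ge\sigma/4$ with probability at least $0.9$. The output has this property with probability at least $0.9-0.5-0.1$. Lemma~\ref{lem:haar} gives $k+1\ge0.3\,\sigma^2n/16$, which proves (b). Note that the data $y_j=1$ are chosen adversarially here.

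\subsection{Example 3: many weak blocks}
Let $r$ be the largest power of two with $r^{2\beta+d}\le n/8$, and put $\sigma=r^{-\beta-d/2}$. Let $H$ be block diagonal, with an independent Haar block $\sigma O_Q$ on each cube $Q$ of side $r$. Its absolute row and column sums are at most $r^{-\beta}$, and its entries vanish at distance $r$ or more. Hence $\delta(l)\le(1+l)^{-\beta}$.

The data are independent of $H$, and the posterior mean has blocks $m_Q=\sigma O_Q^Ty_Q/(1+\sigma^2)$. We have $\|\widehat m_Q-m_Q\|^2\ge\|m_Q\|^2(1-\cos^2(\widehat m_Q,m_Q))$. Apply Lemma~\ref{lem:haar} to each block, conditionally on $y$ and the other blocks. If $k+1\le r^d/2$, this yields
\[
\E\|\widehat m-m\|^2\ge\frac12\E\|m\|^2=\frac{\sigma^2n}{2(1+\sigma^2)}\ge2 .
\]
So $k+1>r^d/2\ge c\,n^{d/(2\beta+d)}$, which proves (c).

\section{Summary and conclusions}\label{sec:sum}
Local structure can be exploited without changing the posterior. For linear--Gaussian problems with bounded $H$, the worst-case number of forward runs is the localized effective dimension, up to logarithmic factors. For $(K,\beta)$-local problems with a bounded log-Sobolev constant, it is polylogarithmic above $\beta=d/2$ and polynomial below.

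These are complexity results. The powers of the logarithm are large, and the nonlinear sampler uses finite differences with very small steps, so we make no claim about practical performance. The lower bounds hold over classes of problems, not for each problem. We have not determined the optimal exponent for $(K,\beta)$-local problems when the data are restricted to be typical.

\appendix
\section{Making many random decisions with few runs}
In the appendices,
\[
M=\lceil C_0\log(nK\Gamma/\eps)\rceil,
\]
where $\Gamma=1$ in the linear case and $C_0$ is a large constant chosen last. In particular $M\ge1+\log_2n$. The constants $C,c>0$ depend on $d$ and $K$ in Appendix~\ref{app:lin}, and on $d$ and $\theta$ in Appendix~\ref{app:non}. They do not depend on $C_0$. A quantity is \emph{negligible} if it is at most $(nKM)^Ce^{-cM}$. For large $C_0$, a sum of $\Gamma(nKM)^C$ negligible errors is at most $\eps$. An algorithm that is about to exceed its budget of runs stops and returns $0$.

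The next lemma combines the lazy comparison of a uniform variable with an unknown threshold \cite{Devroye} with hashing and medians \cite{CCF}.

\begin{lem}\label{lem:coins}
Let $|E|\le n$, and let $\omega(e,e')\ge0$ be deterministic weights with $\sum_{e'\ne e}\omega(e,e')\le1$ for all $e\in E$. Let $t_e$ and $\widehat t_e(B)$, for $e\in B\subset E$, be random variables. Suppose that for each fixed $B$, with probability at least $1-p$,
\begin{equation}\label{eq:probe}
|t_e|\le\tfrac14\quad(e\in E),\qquad
|\widehat t_e(B)-t_e|\le2^{-M-4}+\sum_{e'\in B\setminus\{e\}}\omega(e,e')\quad(e\in B).
\end{equation}
A \emph{probe} of $B$ returns $(\widehat t_e(B))_{e\in B}$. Let $U_e$ be independent uniform variables on $[-1,1]$, independent of all of the above. There is a procedure that sees the $U_e$, does not know $\omega$, makes at most $20M^3$ probes, and decides for every $e$ whether $U_e>t_e$. It fails with probability at most $20M^3p+CnMe^{-M/4}$.
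\end{lem}

\begin{proof}
We maintain undecided sets $E_k$, and intervals $I_e^k=[c_e^k-2^{-k},c_e^k+2^{-k}]$ for $e\in E_k$. Start with $E_0=E$ and $c_e^0=0$. Stage $k=0,\dots,M-1$ is as follows.
\begin{enumerate}[(i)]
\item Assign the elements of $E_k$ independently and uniformly to $20M$ buckets, and probe each bucket. Do this $M$ times, and let $s_e$ be a median of the $M$ values obtained for $e$.
\item Let $c_e^{k+1}$ be the point of $[c_e^k-2^{-k-1},c_e^k+2^{-k-1}]$ closest to $s_e$. Then $I_e^{k+1}\subset I_e^k$.
\item If $U_e\in I_e^{k+1}$, put $e$ in $E_{k+1}$. Otherwise declare that $U_e>t_e$ exactly when $U_e>c_e^{k+1}$.
\end{enumerate}

Condition on all the variables $t_e$ and $\widehat t_e(B)$, and on the undecided sets and buckets up to and including stage $k$. This determines the intervals $I_e^{k}$ and $I_e^{k+1}$. The $U_e$ with $e\in E_k$ are then independent and uniform on $I_e^k$, so each $e\in E_k$ survives independently with probability exactly $1/2$. Consequently, the whole sequence of undecided sets and buckets is independent of the variables $t_e,\widehat t_e(B)$, and $E_k$ contains each element of $E$ independently with probability $2^{-k}$. In particular, \eqref{eq:probe} holds for every probed set, except with probability $20M^3p$.

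Fix $e$ and $k$, and put $\widetilde\omega(e')=\min\{1,2^{k+4}\omega(e,e')\}$. The sum of $\widetilde\omega$ over $E_k\setminus\{e\}$ is a sum of independent $[0,1]$-valued variables, with total mean at most $16$. It exceeds $2M$ with probability at most $Ce^{-2M}$. Suppose it does not, and that $e\in E_k$. By Markov's inequality, in each repetition the sum of $\widetilde\omega$ over the other members of the bucket of $e$ is less than $1$ with probability at least $9/10$. The corresponding sum of $\omega$ is then less than $2^{-k-4}$. By Hoeffding's inequality this occurs in more than half of the repetitions, except with probability $e^{-M/4}$, and then $|s_e-t_e|\le2^{-k-3}$.

Outside these exceptional events, $|c_e^k-t_e|\le2^{-k-2}$ by induction on $k$. Indeed, this bound gives $|s_e-c_e^k|<2^{-k-1}$, so that $c_e^{k+1}=s_e$. Thus $t_e$ lies in every interval, and all declarations are correct. Finally, $E_M$ is nonempty with probability at most $n2^{-M}$.
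\end{proof}

\section{The linear sampler}\label{app:lin}
\subsection{A multiscale decomposition of the adjoint}
Let $Q\ne\Lambda$ be a cube with parent $\widehat Q$. Put $I(Q)=\widehat Q^1\setminus Q^1$ if $Q$ has side greater than $1$, and $I(Q)=\widehat Q^1$ otherwise. These are the interaction lists of the fast multipole method \cite{GR}. Each site lies in $J$ cubes $Q\ne\Lambda$, and their sets $I(Q)$ partition $\Lambda$. Therefore
\begin{equation}\label{eq:split}
H^Tw=\sum_{Q\ne\Lambda}b_Q,\qquad b_Q=H_{I(Q),Q}^T\,w_{I(Q)} .
\end{equation}
A \emph{class} consists of the cubes of one level whose indices agree modulo $8$. Since $I(Q)$ lies within index distance $3$ of $Q$, the sets $I(Q)$ in a class are disjoint. Put $f(Q,S)=\|H_{I(Q),S}\|_F$.

\begin{lem}\label{lem:avg}
For every subset $A$ of a class, $\sum_{Q,S\in A}f(Q,S)\le CJ\sqrt D\,|A|$.
\end{lem}
\begin{proof}
Let $r$ be the side of the cubes. The set $I(Q)$ consists of at most $6^d$ cubes, and these are separated from $Q$ unless $r=1$. So $f(Q,Q)^2\le6^d(D+K^2)$.

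Now consider the pairs $Q,S$ whose index distance lies in $[2^k,2^{k+1})$. There are at most $J$ relevant values of $k$, all at least $3$. The cubes $P\supset Q$ and $P'\supset S$ of side $2^{k-2}r$ have index distance between $4$ and $8$. Moreover $I(Q)\subset P^1$, and each of the at most $3^d$ cubes forming $P^1$ is separated from $P'$. Let $A_P$ be the number of members of $A$ inside $P$. By Cauchy--Schwarz and disjointness, the pairs belonging to a given $(P,P')$ contribute at most
\[
\sqrt{A_PA_{P'}}\,\|H_{P^1,P'}\|_F\le\tfrac12(A_P+A_{P'})\sqrt{3^dD}.
\]
Each cube occurs in boundedly many pairs $(P,P')$. Summing over the pairs and over $k$ proves the claim.
\end{proof}

\subsection{Sampling a noisy adjoint product}
Call $w$ \emph{regular} if $\|H_{I(Q),S}^Tw_{I(Q)}\|\le\sqrt M f(Q,S)$ for all $Q,S$ in a common class. Put $\tau=c_1/(DM^5)$, where $c_1$ is a small constant.

\begin{lem}\label{lem:adj}
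For regular $w$, one can sample $\Nor(\tau H^Tw,2\tau I)$ with negligible total variation error using $CM^6$ forward runs.
\end{lem}
\begin{proof}
Let $g=\sqrt{\tau J/2}$. If $\zeta_Q\sim\Nor(gb_Q,I_Q)$ are independent, then $\sqrt{2\tau/J}\sum_{Q\neq\Lambda}\zeta_Q$ has the required law, by \eqref{eq:split}. We treat the at most $8^dJ$ classes one at a time.

For each $Q$ in the class, propose $Z_Q\sim\Nor(0,I_Q)$ and draw $U_Q$ uniformly from $[-1,1]$. Define
\[
u(Q,S)=g\ip{w_{I(Q)}}{H_{I(Q),S}Z_S},
\]
so that $u(Q,Q)=\ip{gb_Q}{Z_Q}$. We want to accept $Z_Q$ when $U_Q\le e^{u(Q,Q)}-1$, which happens with probability $\min\{1,e^{u(Q,Q)}/2\}$.

By Lemma~\ref{lem:avg}, we can choose $c_1$ so that $gM\sum_{Q,S\in A}f(Q,S)\le|A|/64$ for all subsets $A$ of the class. Taking $A=\{Q\}$ gives $g\|b_Q\|\le1/(64\sqrt M)$. The density of an accepted proposal is proportional to that of $\Nor(gb_Q,I_Q)$ times $\min\{1,2e^{-u(Q,Q)}\}$. This factor equals $1$ outside a set that is negligible under $\Nor(gb_Q,I_Q)$. A proposal is accepted with probability at least $1/4$. Hence the first accepted proposal among $M$ independent rounds gives $\zeta_Q$, with negligible error.

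It remains to make the decisions of one round with $CM^4$ runs. By regularity and a Gaussian tail bound, $|u(Q,S)|\le gMf(Q,S)$ for all $Q,S$, except with negligible probability. Condition on such proposals. Then
\begin{equation}\label{eq:degen}
\sum_{Q,S\in A}|u(Q,S)|\le|A|/64\quad\text{for every subset $A$ of the class}.
\end{equation}
For any coefficients $\chi_S$, one forward run at $\sum_S\chi_SZ_S$ reveals $\sum_S\chi_Su(Q,S)$ for all $Q$.

We first split the class into layers with small row sums, using Cauchy sketches \cite{Indyk}. Let $A$ be the set of cubes not yet assigned to a layer, and let $L_Q=\sum_{S\in A}|u(Q,S)|$. If $(\chi_S)_{S\in A}$ are independent standard Cauchy variables, then $\sum_{S\in A}\chi_Su(Q,S)$ is distributed as $L_Q$ times a standard Cauchy variable. So the median of its absolute value over $M$ runs lies in $[L_Q/2,2L_Q]$, except with negligible probability. The next layer consists of the $Q\in A$ whose median is at most $1/16$. Its members have $L_Q\le1/8$. It includes every $Q\in A$ with $L_Q\le1/32$, and by \eqref{eq:degen} these make up at least half of $A$. There are thus at most $M$ layers.

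Within a layer, apply Lemma~\ref{lem:coins} with
\[
t_Q=e^{u(Q,Q)}-1,\qquad\widehat t_Q(B)=\exp\Big(\sum_{S\in B}u(Q,S)\Big)-1,\qquad\omega(Q,S)=2|u(Q,S)| .
\]
All exponents lie in $[-1/8,1/8]$, so \eqref{eq:probe} holds with $p=0$. A probe is one forward run, and the round costs at most $M(M+20M^3)$ runs.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lin}}
We may assume $D\le K^2n$, since $\nloc\le K^2n$, and we take $c_1\le1/(1+K^2)$. Consider the Langevin chain with $x_0=0$ and
\[
x_{k+1}\sim\Nor\big((1-\tau)x_k+\tau H^Tw_k,\;2\tau I\big),\qquad w_k=y-Hx_k .
\]
Put $\Omega=I+H^TH$, $m=\Omega^{-1}H^Ty$ and $G=I-\tau\Omega$. Then $\pi=\Nor(m,\Omega^{-1})$ and $0\preceq G\preceq(1-\tau)I$. Given $y$, the state $x_k$ is Gaussian with mean $(I-G^k)m$ and covariance $2\tau(I-G^{2k})(I-G^2)^{-1}\preceq2I$.

Averaged over $y$, the residual $w_k$ is therefore a centered Gaussian vector with covariance at most $CI$. For such a vector and a fixed matrix $A$, the probability that $\|Aw_k\|>\sqrt M\|A\|_F$ is at most $2e^{-cM}$. So $w_k$ is regular except with negligible probability. We compute $w_k$ with one run and take the step by Lemma~\ref{lem:adj}. The simulated chain can be coupled to the exact one so that they separate with negligible probability per step.

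We output $(x_k+x_{k+1})/2$ for $k=\lceil M/\tau\rceil$. This average removes the discretization bias for Gaussian targets, as in \cite{LM}. Indeed, a direct computation shows that, given $y$, it is Gaussian with mean and covariance
\[
m-\tfrac12G^k(I+G)m,\qquad\big(I-\tfrac12G^{2k}(I+G)\big)\Omega^{-1}.
\]
Since $\|G^k\|\le e^{-M}$ and $\E\|m\|^2\le n$, its expected total variation distance from $\pi$ is at most $C\sqrt n\,e^{-M}$. There are $O(DM^6)$ steps, each costing $O(M^6)$ runs, and the errors add up to at most $\eps$. \qed

\section{The nonlinear sampler}\label{app:non}
\subsection{Parameters and the outer Gibbs sampler}
Divide the levels into \emph{groups}. Put $\ell_0=0$ and $\ell_{g+1}=\lfloor(1+\theta/(2d))\ell_g\rfloor+1$, and let group $g$ consist of the levels in $[\ell_g,\ell_{g+1})$. The number $\bar g$ of groups that meet $\{0,\dots,J\}$ is at most $C\log(J+2)$. Define
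\[
T=\big\lceil(1+4d/\theta)^{\bar g}M\big\rceil,\qquad
\lambda=\frac1{16\,T(7T)^d(J+1)},\qquad
\kappa=\frac{c_2\lambda}{M^2},\qquad\eta=\frac{\kappa^2}{D},
\]
where $c_2\le1$ is a small constant. Then $T$, $1/\lambda$ and $1/\kappa$ are at most $M^C$.

One step of the proximal sampler draws $z\sim\Nor(x,\eta I)$, and then draws the new state from the density proportional to $\pi(x)\exp(-\|x-z\|^2/(2\eta))$. We use the following result \cite[Theorem~3]{CCSW}: if $\pi$ has log-Sobolev constant at most $\Gamma$, then for any $\eta>0$ and any initial law $\mu_0$, the law $\mu_k$ after $k$ steps satisfies
\begin{equation}\label{eq:prox}
\KL(\mu_k\|\pi)\le(1+\eta/\Gamma)^{-2k}\,\KL(\mu_0\|\pi).
\end{equation}

Fix $z$, and substitute $x=z/(1+\eta)+\sqrt{\eta/(1+\eta)}\,\xi$. Put $\psi_j(\xi)=\rho_j(h_j(x))$, $\Psi_A=\sum_{j\in A}\psi_j$ and $\Psi=\Psi_\Lambda$. With $\gamma$ denoting the standard Gaussian measure, the conditional law that we must sample is
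\[
\nu(d\xi)\propto e^{-\Psi(\xi)}\gamma(d\xi).
\]
All estimates below are uniform in $z$. The column sums of $A_0$ give
\begin{equation}\label{eq:col}
\sum_j|\partial_i\psi_j|\le\sqrt\eta\,K^2\le\kappa\quad\text{for every site }i .
\end{equation}

\subsection{Forces at all length scales}
For cubes $P,S$ of the same side, define
\[
\Delta(P,S)=\sup_\xi\|\nabla_S\Psi_P(\xi)\|+\sup_{\xi,\xi'}\frac{\|\nabla\Psi_P(\xi)-\nabla\Psi_P(\xi')\|}{\|\xi-\xi'\|_\infty},
\]
where the second supremum is over distinct $\xi,\xi'$ that agree outside $S$.

\begin{lem}\label{lem:infl}
For every cube $P$ of side $r$, $\ \sum_{S\not\sim P}\Delta(P,S)\le C\kappa r^{-\theta}$.
\end{lem}
\begin{proof}
Define three nonnegative vectors by
\[
p^S_i=\one_{i\in S}\sum_{j\in P}a_{ji},\qquad q^S_j=\one_{j\in P}\sum_{k\in S}a_{jk},\qquad b^S_i=\sum_{j\in P}\sum_{k\in S}a_{jik}.
\]
The Hessian of $\rho_j\circ h_j$ is $\rho_j''\nabla h_j\nabla h_j^T+\rho_j'\nabla^2h_j$. Since $\|A_0\|\le K$ and $\sqrt\eta K\le1$,
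\[
\Delta(P,S)\le\sqrt\eta K\|p^S\|+\eta K^2\|q^S\|+\eta K\|b^S\|\le\sqrt\eta K\big(\|p^S\|+\|q^S\|+\|b^S\|\big).
\]
A cube separated from $P$ is at a distance in $(s,2s]$ from $P$ for some $s\in\{r,2r,4r,\dots\}$ with $s\le N$. Each such shell contains at most $C(s/r)^d$ cubes. Summed over the shell, $p^S$ and $b^S$ are bounded entrywise by $A_s^T\one_P$ and $B_s^T\one_P$, and $q^S$ is bounded by $\delta(s)\one_P$. All three sums have norm at most $\delta(s)r^{d/2}$.

For nonnegative vectors, the sum of the squared norms is at most the squared norm of the sum. By Cauchy--Schwarz, the shell therefore contributes at most
\[
C\sqrt\eta\,K(s/r)^{d/2}\delta(s)r^{d/2}\le C\sqrt\eta\,K^2s^{d/2-\beta}\le C\sqrt{\eta D}\,s^{-\theta}=C\kappa s^{-\theta}.
\]
Summing over $s$ finishes the proof.
\end{proof}

Let $\bar\xi$ be $\xi$ with each coordinate clipped to $[-M,M]$. Let $\xi^Q$ equal $\bar\xi$ on $Q^2$ and $0$ elsewhere. For every cube $Q$, including $\Lambda$, define
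\[
G_Q(\xi)=(\nabla_Q\Psi_{Q^1})(\xi^Q),\qquad F_Q=G_Q-\sum_{R\text{ child of }Q}G_R .
\]
The vector $F_Q(\xi)$ is supported in $Q$ and depends only on the coordinates of $\xi$ in $Q^2$. The sum over all cubes telescopes:
\begin{equation}\label{eq:tele}
\sum_QF_Q(\xi)=G_\Lambda(\xi)=\nabla\Psi(\bar\xi).
\end{equation}
For $Q$ of side $r$, put $\lambda_Q=\lambda r^{-\theta}$. We claim that, if $c_2$ is small enough,
\begin{equation}\label{eq:force}
\|F_Q(\xi)\|\le CM\kappa r^{-\theta}\le\frac{\lambda_Q}{4M}.
\end{equation}
For $r=1$ this follows from \eqref{eq:col}. For $r>1$, the restriction of $F_Q$ to a child $R$ is
\[
\nabla_R\Psi_{Q^1\setminus R^1}(\xi^Q)+\big[\nabla_R\Psi_{R^1}(\xi^Q)-\nabla_R\Psi_{R^1}(\xi^R)\big].
\]
The set $Q^1\setminus R^1$ consists of at most $6^d$ cubes $P\not\sim R$, and each contributes at most $\Delta(P,R)$. For each cube $P\subset R^1$ of side $r/2$, the points $\xi^Q$ and $\xi^R$ agree on $R^2\supset P^1$ and differ by at most $M$ in every other coordinate. Changing one cube at a time, we see that $P$ contributes at most $M\sum_{S\not\sim P}\Delta(P,S)$ to the bracket. Lemma~\ref{lem:infl} now gives \eqref{eq:force}.

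\subsection{The velocity process}
The state is $(\xi,v)\in\R^\Lambda\times\R^\Lambda$. The process runs for $T$ \emph{rounds}, each lasting a quarter period of the rotation in (ii), so the total time is less than $2T$.
\begin{enumerate}[(i)]
\item At the start of each round, $v$ is redrawn from $\gamma$.
\item Between jumps, $\dot\xi=v$ and $\dot v=-\xi$.
\item Each cube $Q$ has an independent Poisson clock of rate $\lambda_Q$. A ring at time $s$ is an \emph{event} $e=(Q,s)$. It carries independent marks $Z_e\sim\Nor(0,I_Q)$ and $U_e$, uniform on $[-1,1]$. Let $t_e=\ip{Z_e}{F_Q(\xi(s))}/\lambda_Q$. We reset $v_Q$ to $Z_e$ if $U_e>t_e$, and to $-Z_e$ otherwise.
\end{enumerate}
The rotation is that of the Boomerang sampler \cite{Boom}. Separate clocks for the terms of a force are used in \cite{PdW}, and the choice of sign resembles the Barker proposal \cite{LZ}.

\begin{lem}\label{lem:inv}
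If $\xi(0)\sim\nu$, then the total variation distance between the final law of $\xi$ and $\nu$ is negligible.
\end{lem}
\begin{proof}
Let $\bar t_Q(\xi,w)$ be $\ip w{F_Q(\xi)}/\lambda_Q$ clipped to $[-1,1]$. It is odd in $w$, so the new velocity in (iii) has density $1-\bar t_Q(\xi,w)$ with respect to $\gamma$. Within a round, densities with respect to $\gamma\otimes\gamma$ evolve by the contraction semigroup on $L^1$ with generator
\[
\mathcal Lf=-v\cdot\nabla_\xi f+\xi\cdot\nabla_vf+\sum_Q\lambda_Q\Big[\big(1-\bar t_Q(\xi,v_Q)\big)\int f\,\gamma(dv_Q)-f\Big].
\]
This is a bounded perturbation of the generator of the rotation. The density $f\propto e^{-\Psi(\xi)}$ of $\nu\otimes\gamma$ is in its domain, because $\Psi$ is $C^1$ and Lipschitz, and
\[
\mathcal Lf=\Big(v\cdot\nabla\Psi(\xi)-\sum_Q\lambda_Q\bar t_Q(\xi,v_Q)\Big)f .
\]
The factor in parentheses is bounded by $\sqrt n\|v\|+2n$. By \eqref{eq:tele}, it vanishes unless $\|\xi\|_\infty>M$ or $|\ip{v_Q}{F_Q(\xi)}|>\lambda_Q$ for some $Q$.

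Both events are negligible under $\nu\otimes\gamma$. For the first, \eqref{eq:col} shows that the law of $\xi_i$ given the other coordinates is a standard normal tilted by the exponential of a $1$-Lipschitz function. For the second, use \eqref{eq:force} and the independence of $v$ and $\xi$. So $\|\mathcal Lf\|_{L^1}$ is negligible. Finally, $\|e^{s\mathcal L}f-f\|_{L^1}\le s\|\mathcal Lf\|_{L^1}$, and step (i) preserves $\nu\otimes\gamma$. The errors of the $T$ rounds add.
\end{proof}

\subsection{Chains of dependent events}
Write $(Q',s')\prec(Q,s)$ if $s'<s$ and $Q'\cap Q^2\ne\emptyset$. A \emph{chain} is a sequence of events in which each precedes the next. A large cube meets many small events, so a direct count of chains is too wasteful. We count one group of levels at a time.

\begin{lem}\label{lem:chain}
The probability that there is a chain of $T$ events is negligible.
\end{lem}
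\begin{proof}
Fix a group $g$. A \emph{record} consists of distinct events $e_1,\dots,e_k$ of group $g$, with $k\ge1$, and levels $m_1,\dots,m_{k-1}\le J$. We require that $m_j$ be at least the levels of $e_j$ and $e_{j+1}$, and that the centers of their cubes be within distance $3T2^{m_j}$. The weight of the record is
\[
2^{\,k(1+\theta\ell_g)-d\sum_j(m_j-\ell_g)}.
\]
There are at most $2n$ choices for the first cube and $J+1$ choices for each $m_j$. Given the $j$th cube and $m_j$, the number of choices for the next cube is at most
\[
\sum_{\ell=\ell_g}^{m_j}(7T2^{m_j-\ell})^d\le2(7T)^d2^{d(m_j-\ell_g)} .
\]
For a given sequence of cubes, the expected number of sequences of distinct events is at most $(2T\lambda2^{-\theta\ell_g})^k$, by the formula for Poisson factorial moments. The expected total weight of all records is thus at most
\[
2n\sum_{k\ge1}\big(8T\lambda(7T)^d(J+1)\big)^k=2n .
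\]
Except with probability $2n\bar g\,2^{-M}$, every record of every group therefore has weight at most $2^M$.

Assume this, and suppose that there is a chain of $T$ events. Let $V_g$ be $M$ plus the sum of $1+\mathrm{level}(e)$ over the events $e$ of the chain in groups $g$ and higher. Then $V_{\bar g}=M$ and $V_0\ge M+T$.

Let $e_1,\dots,e_k$ be the events of the chain in group $g$, in order. Let $m_j$ be the highest level in the chain from $e_j$ to $e_{j+1}$ inclusive. The centers of consecutive cubes in a chain differ by at most three times the larger side, so this is a record if $k\ge1$. If $m_j$ is in group $g$, then $d(m_j-\ell_g)\le\theta\ell_g/2$. Otherwise $m_j$ is the level of an event in a higher group that lies strictly between $e_j$ and $e_{j+1}$, and different $j$ give different events. The bound on the weight yields
\[
k(1+\theta\ell_g/2)\le M+d(V_{g+1}-M)\le d\,V_{g+1}.
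\]
Hence $V_g-V_{g+1}\le k(1+2\ell_g)\le(4d/\theta)V_{g+1}$, which also holds if $k=0$. Iterating gives $V_0\le(1+4d/\theta)^{\bar g}M\le T$, a contradiction.
\end{proof}

\begin{lem}\label{lem:forget}
If there is no chain of $T$ events, then the final value of $\xi$ does not depend on $\xi(0)$.
\end{lem}
\begin{proof}
Run two copies with the same clocks, marks and redrawn velocities. Call an event $(Q,s)$ \emph{affected} if the two copies of $\xi$ differ at some site of $Q^2$ at some time between the start of its round and $s$. An event whose sign differs between the copies is affected. We make two observations.

First, suppose that $\xi_i$ differs at time $s$. Then either it differed at the start of the round, or an earlier event of that round, with a cube containing $i$, had different signs.

Second, suppose that $\xi_i$ differs at the end of a round. Then some event of that round has a cube containing $i$, since otherwise the rotation would make $\xi_i$ equal to the common redrawn velocity. By the first observation, one of these events is affected.

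It follows that every affected event in a round $k\ge2$ has an affected predecessor in round $k$ or $k-1$. If the final values differ, there is an affected event in round $T$. Tracing back from it gives a chain that visits all $T$ rounds.
\end{proof}

This backward tracing is in the spirit of information percolation \cite{LS}. By Lemmas~\ref{lem:inv}--\ref{lem:forget}, the process started at $\xi(0)=0$ returns a sample of $\nu$ with negligible error.

\subsection{Simulation by forward runs}
\begin{lem}\label{lem:sim}
The velocity process can be simulated with $M^C$ forward runs, with a negligible probability of error.
\end{lem}
\begin{proof}
Draw the clocks, marks and redrawn velocities in advance. Only the signs require the model. The \emph{generation} of an event is the number of events in the longest chain ending at it. By Lemma~\ref{lem:chain}, we may assume that there are fewer than $T$ generations. We process them in order.

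Condition on the clocks, the redrawn velocities and the marks of the earlier generations, and suppose that the earlier signs have been found correctly. For an event $(Q,s)$ of the current generation, every earlier event whose cube meets $Q^2$ belongs to an earlier generation. Hence $\xi(s)$ is known on $Q^2$, and is fixed by the conditioning. The marks of the current generation retain their independent laws.

Two events on the same cube belong to different generations. Split the current generation by level and by index modulo $5$. In each of the resulting sets $E$, the cubes $Q_e$ have a common side $r$, and the sets $Q_e^2$ are disjoint. We verify the hypotheses of Lemma~\ref{lem:coins} for $E$.

By \eqref{eq:force}, $|t_e|\le1/4$ for all $e\in E$, except with negligible probability. The number $\lambda r^{-\theta}t_e$ is a signed sum of at most $1+2^d$ terms
\[
\ip{z_e}{\nabla\Psi_{R_e^1}(\xi_e)} .
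\]
Here $R_e$ is $Q_e$ or one of its children, $z_e$ is the restriction of $Z_e$ to $R_e$, and $\xi_e=\xi(s_e)^{R_e}$, where $s_e$ is the time of $e$. Fix one of these positions of $R_e$ within $Q_e$, the same for all $e$. For $B\subset E$, put $\xi_B=\sum_{e\in B}\xi_e$ and $z_B=\sum_{e\in B}z_e$. For $e\in B$ we estimate the term above by $\ip{z_B}{\nabla\Psi_{R_e^1}(\xi_B)}$. The error is
\[
\ip{z_e}{\nabla\Psi_{R_e^1}(\xi_B)-\nabla\Psi_{R_e^1}(\xi_e)}+\sum_{e'\in B\setminus\{e\}}\ip{z_{e'}}{\nabla\Psi_{R_e^1}(\xi_B)} .
\]
For fixed $B$ this is a centered Gaussian variable. Its standard deviation is at most $2M\sum_{e'\in B\setminus\{e\}}W(e,e')$, where
\[
W(e,e')=\sum_{P\subset R_e^1}\ \sum_{S\subset R_{e'}^2}\Delta(P,S),
\]
and $P,S$ range over cubes with the side of $R_e$. Except with negligible probability, the error is at most $M$ times this bound.

The sets $R_{e'}^2\subset Q_{e'}^2$ are disjoint, and $P^1\subset R_e^2$. So the cubes $S$ that occur for $e'\ne e$ are distinct and separated from $P$. Lemma~\ref{lem:infl} gives $\sum_{e'\ne e}W(e,e')\le C\kappa r^{-\theta}$. Let $\omega(e,e')$ be the sum of $2M^2W(e,e')/(\lambda r^{-\theta})$ over the positions. Its row sums are at most $CM^2\kappa/\lambda\le1$ if $c_2$ is small.

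Two forward runs, at the points corresponding to $\xi_B$ and $\xi_B+az_B$, give difference quotients for $\ip{z_B}{\nabla\psi_j(\xi_B)}$ for all $j$ at once. The Hessian of any $\Psi_A$ has norm at most $\eta n(K^3+K^2)\le2n$, and $\|z_B\|\le M\sqrt n$ except with negligible probability. The difference quotient for $\Psi_{R_e^1}$ then has error at most $an^2M^2$. With $a=2^{-M-4}\lambda/((1+2^d)n^3M^2)$, this contributes at most $2^{-M-4}$ to the error in $t_e$.

Thus \eqref{eq:probe} holds with negligible $p$, and a probe costs at most $2(1+2^d)$ forward runs. Lemma~\ref{lem:coins} determines all signs in $E$. There are at most $5^d(J+1)T$ sets $E$, so the total cost is at most $CTM^4\le M^C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonlin}}
Start the proximal sampler from $\mu_0=\gamma$. The total misfit $\Phi=\sum_j\rho_j\circ h_j$ has $\|\nabla\Phi\|\le K^2\sqrt n$. Gaussian concentration therefore gives
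\[
\KL(\gamma\|\pi)=\log\E_\gamma e^{-(\Phi-\E_\gamma\Phi)}\le nK^4/2 .
\]
By \eqref{eq:prox} and Pinsker's inequality, $\TV(\mu_k,\pi)$ is negligible for $k=\lceil\Gamma M/\eta\rceil\le\Gamma DM^C$.

In each step we replace the draw from $\nu$ by the simulated velocity process started at $0$. By Lemmas~\ref{lem:inv}--\ref{lem:sim}, this costs $M^C$ forward runs and has negligible total variation error, uniformly in $z$. The total cost is at most $\Gamma DM^C$ runs. Since $D\le K^4n^3$, the errors add up to at most $\eps$ when $C_0$ is large. \qed

\begin{thebibliography}{99}\small
\bibitem{Agapiou} S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso and A.~M.~Stuart, Importance sampling: intrinsic dimension and computational cost, \emph{Statist. Sci.} 32 (2017).
\bibitem{Amsel} N.~Amsel, T.~Chen, F.~Duman Keles, D.~Halikias, C.~Musco and C.~Musco, Fixed-sparsity matrix approximation from matrix-vector products, arXiv:2402.09379.
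\bibitem{BG} M.~Benzi and G.~H.~Golub, Bounds for the entries of matrix functions with applications to preconditioning, \emph{BIT} 39 (1999).
\bibitem{Boom} J.~Bierkens, S.~Grazzi, K.~Kamatani and G.~O.~Roberts, The Boomerang sampler, \emph{ICML} (2020).
\bibitem{CCF} M.~Charikar, K.~Chen and M.~Farach-Colton, Finding frequent items in data streams, \emph{Theoret. Comput. Sci.} 312 (2004).
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin, High-accuracy log-concave sampling with stochastic queries, arXiv:2602.14342.
\bibitem{CCSW} Y.~Chen, S.~Chewi, A.~Salim and A.~Wibisono, Improved analysis for a proximal algorithm for sampling, \emph{COLT} (2022), arXiv:2202.06386.
\bibitem{Cotter} S.~L.~Cotter, G.~O.~Roberts, A.~M.~Stuart and D.~White, MCMC methods for functions: modifying old algorithms to make them faster, \emph{Statist. Sci.} 28 (2013).
\bibitem{CLT} T.~Cui, S.~Liu and X.~T.~Tong, Stein's method for marginals on large graphical models, arXiv:2410.11771.
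\bibitem{CPR} A.~R.~Curtis, M.~J.~D.~Powell and J.~K.~Reid, On the estimation of sparse Jacobian matrices, \emph{J. Inst. Math. Appl.} 13 (1974).
\bibitem{DEM} M.~Derezi\'nski, E.~N.~Epperly and R.~A.~Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
\bibitem{Devroye} L.~Devroye, \emph{Non-Uniform Random Variate Generation}, Springer, 1986.
\bibitem{GR} L.~Greengard and V.~Rokhlin, A fast algorithm for particle simulations, \emph{J. Comput. Phys.} 73 (1987).
\bibitem{Guo} W.~Guo, B.~Yuan, Y.~He, J.~Liang, M.~Tao and Y.~Chen, Subpolynomial-query proximal sampling beyond log-concavity, arXiv:2611.03442.
\bibitem{HHT} D.~Halikias, M.~E.~Hochstenbach and A.~Townsend, Transpose-free linear algebra, arXiv:2606.01335.
\bibitem{Indyk} P.~Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, \emph{J. ACM} 53 (2006).
\bibitem{LST} Y.~T.~Lee, R.~Shen and K.~Tian, Structured logconcave sampling with a restricted Gaussian oracle, \emph{COLT} (2021).
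\bibitem{LM} B.~Leimkuhler and C.~Matthews, Rational construction of stochastic numerical methods for molecular sampling, \emph{Appl. Math. Res. Express} (2013).
\bibitem{LLY} L.~Lin, J.~Lu and L.~Ying, Fast construction of hierarchical matrix representation from matrix-vector multiplication, \emph{J. Comput. Phys.} 230 (2011).
\bibitem{LT} Q.~Liu and X.~T.~Tong, Accelerating Metropolis-within-Gibbs sampler with localized computations of differential equations, arXiv:1906.10541.
\bibitem{LZ} S.~Livingstone and G.~Zanella, The Barker proposal: combining robustness and efficiency in gradient-based MCMC, \emph{J. R. Stat. Soc. B} 84 (2022).
\bibitem{LS} E.~Lubetzky and A.~Sly, Information percolation and cutoff for the stochastic Ising model, \emph{J. Amer. Math. Soc.} 29 (2016).
\bibitem{MTM} M.~Morzfeld, X.~T.~Tong and Y.~Marzouk, Localization for MCMC: sampling high-dimensional posterior distributions with local structure, \emph{J. Comput. Phys.} 380 (2019), arXiv:1710.07747.
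\bibitem{OAI} OpenAI, Subpolynomial query complexity for well-conditioned log-concave sampling, preprint (2026), github.com/openai/math.
\bibitem{OR} F.~Otto and M.~G.~Reznikoff, A new criterion for the logarithmic Sobolev inequality and two applications, \emph{J. Funct. Anal.} 243 (2007).
\bibitem{PdW} E.~A.~J.~F.~Peters and G.~de With, Rejection-free Monte Carlo sampling for general potentials, \emph{Phys. Rev. E} 85 (2012).
\bibitem{TMM} X.~T.~Tong, M.~Morzfeld and Y.~M.~Marzouk, MALA-within-Gibbs samplers for high-dimensional distributions with sparse conditional structure, \emph{SIAM J. Sci. Comput.} 42 (2020).
\end{thebibliography}
\end{document}
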